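# A Least-intercept Method with Exact Out-of-sample Guarantees for Multi-class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trained classifier, such as a Support Vector Machine (SVM), can be adapted to a user's priorities by shifting its intercepts. With two classes, an order statistic selects the shift, and the resulting out-of-sample accuracy has a Beta law. With $m$ classes, every accuracy depends on all the shifts, and uniform convergence asks for order $m$ calibration objects per class. We show that the two-class law extends to any number of classes.

Fix the scores and the counts $k_p$ independently of the calibration sample, and leave at least one class unconstrained. Our Least-Intercept method (**LI**) computes the least intercepts under which $k_p$ of the $n_p$ objects of each constrained class $p$ are undefeated by every other class. For all distributions, its output has exactly the law of the population solution for independent $\mathrm{Beta}(k_p,n_p-k_p+1)$ accuracy targets. For atomless scores, this notion of accuracy is that of the arg-max rule, and it is a lower bound for one-against-one voting.

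We obtain multi-class Neyman–Pearson control with the two-class sample sizes, and unbiasedness of the empirical hypervolume of the intercept frontier. We also show that $\Theta(\varepsilon^{-2}\log m)$ objects per class are necessary and sufficient to tune intercepts to within $\varepsilon$ of their best worst-class accuracy. Competing with freely chosen pairwise thresholds can require $\Omega(\varepsilon^{-2}m)$. **LI** runs in pseudo-polynomial time.

*Keywords:* Multiple objective programming, Support vector machine, Neyman–Pearson classification, Pareto frontier, Distribution-free inference

## 1. Introduction

In many classification problems some errors matter more than others. A diagnostic system may have to detect 99% of the cases of one disease and 95% of another, while raising as few false alarms as possible. Such specifications make classification a multi-objective problem, with one accuracy for each class.

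Retraining for every specification is expensive, so it is common to train once and then adjust the intercepts (Lachiche and Flach, 2003; Bourke et al., 2008). For SVMs this practice has an exact justification. Carrizosa and Martin-Barragan (2006) showed that the Pareto-optimal solutions of a bi-objective SVM are parallel hyperplanes. Liu et al. (2021) extended this to many classes with their Projected Multi-objective SVM (**PM**), whose Pareto-optimal solutions are shifts of a single one-against-one classifier.

Those results describe margins on the training set, while the user needs accuracies on future objects. Liu et al. study the latter experimentally, by drawing random shifts and computing hypervolume and epsilon indicators on a test set. This leaves two questions open. Which shift should be used to reach prescribed accuracies? And how far can the accuracies of a shift be trusted, when it was selected on the same data?

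For two classes both questions have a complete answer. One places the threshold at an order statistic of the class to be protected. For continuous scores, its out-of-sample accuracy then has a Beta law, whatever the distribution (Wilks, 1941). This is the basis of the Neyman–Pearson umbrella algorithm of Tong et al. (2018). With more classes the argument meets a circularity. Raising the intercept of one class takes objects from the others, which must raise theirs in turn. The decision region of a class ends up depending on its own sample through as many as $m-1$ parameters.

In this paper we show that this feedback has no statistical cost, provided one takes the *least* intercepts that meet the requirements. The scores are arbitrary, but they and the requirements must be fixed independently of the calibration sample. Accuracy is the probability that the true class is undefeated. Our results are the following.

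- First, the sample solution is distributed exactly as the population solution with independent Beta targets (Theorem 3.3). The law holds for every sample size, number of classes and distribution.
- Second, the two-class umbrella rule is valid without any correction for $m$ classes (Corollary 3.4). For example, take 59 objects per class and allow no calibration errors. For each constrained class, the probability of returning a classifier whose error on that class exceeds 5% is then below 5%.
- Third, the two indicators used by Liu et al. are statistically cheap for the intercept family. The empirical hypervolume is unbiased, with an error bound free of $m$ (Corollary 3.5). The best worst-class accuracy is reached within $\varepsilon$ using $O(\varepsilon^{-2}\log m)$ objects per class (Corollary 3.6).
- Finally, this last rate is optimal, and using one shift per class is essential. With one free threshold per pair of classes, as in the full **PM** family, some scores require $\Omega(\varepsilon^{-2}m)$ objects per class (Theorem 4.3).

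Section 2 describes the problem and reviews earlier guarantees. Section 3 introduces **LI** and derives its law. Section 4 studies its computational and sample costs, and Section 5 concludes.

## 2. Multi-class classification

Let $G=\{1,\dots,m\}$, $m\ge2$, and let the objects of class $p$ follow a distribution $P_p$. A trained classifier provides measurable real scores $s_{pq}(x)$, $p\ne q$, which weigh the evidence for $p$ against $q$. For intercepts $b\in\mathbb R^m$, define

$$R_p(b)=\{x:\ s_{pq}(x)+b_p-b_q\ge0\ \text{ for all }q\ne p\},\qquad a_p(b)=P_p(R_p(b)).\tag{1}$$

We call $a_p(b)$ the *accuracy* of class $p$. By Fatou's lemma it is upper semicontinuous in $b$.

The scores are *atomless* if each $s_{pq}(x)$ has no atoms under $P_p$. This can be arranged by adding a little continuous noise. In that case ties have probability zero, $a_p$ is continuous, and it has the following meaning.

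- For all-together and one-against-all methods, $s_{pq}=\sigma_p-\sigma_q$ for class scores $\sigma_p$. Then $a_p(b)$ is the accuracy of the rule $\arg\max_p(\sigma_p(x)+b_p)$ on class $p$. We refer to these as *all-together scores*.
- For one-against-one methods, $s_{qp}=-s_{pq}$. Almost every class $p$ object in $R_p(b)$ wins all its $m-1$ votes. Hence $a_p(b)$ is a lower bound for the accuracy of the 'Max Wins' rule.

Optimality statements about intercepts always refer to $a_p$.

The Pareto-optimal solutions of **PM** compare $p$ and $q$ by the sign of $f_{pq}(x)+t_{pq}$. Here the $f_{pq}=-f_{qp}$ come from one quadratic program, and

$$t_{pq}=\frac{\theta^{qp}-\theta^{pq}}{\theta^{qp}+\theta^{pq}}\in(-1,1)$$

for positive weights $\theta^{pq}$ (Liu et al., 2021, Corollary 3.4). Taking $\theta^{pq}$ proportional to $e^{-b_p}$ gives $t_{pq}=\tanh((b_p-b_q)/2)$. This subfamily has the form (1), with $s_{pq}=2\,\mathrm{artanh}\,f_{pq}$. Where $|f_{pq}|\ge1$ the score is infinite, a case treated after Theorem 3.3.

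The out-of-sample frontier is described by three objects:

- The *attainable set* is $\mathcal A=\{u\in[0,1]^m:\ u_p\le a_p(b)\text{ for all }p,\text{ for some }b\}$.
- The *hypervolume* $V$ is the volume of $\mathcal A$.
- The *best worst-class accuracy* is $v^*=\sup_b\min_p a_p(b)$. The epsilon indicator with respect to the ideal point is $v^*-1$.

Points of the frontier are found by maximizing one accuracy subject to lower bounds on the others. This is the $\varepsilon$-constraint method (Ehrgott, 2005), known in statistics as multi-class Neyman–Pearson classification. Several guarantees are available for problems of this kind.

The regions $R_p(b)$ can have VC dimension $m-1$, so uniform convergence gives a sample size of order $m/\varepsilon^2$ per class. Tian and Feng (2025) use Lagrangian duality and prove oracle inequalities under regularity and complexity conditions. Testing methods (Angelopoulos et al., 2021; Laufer-Goldshtein et al., 2023) certify candidate parameters. They either correct for the number of candidates or need separate data to find good ones. The scenario approach gives Beta laws and bounds for convex programs (Campi and Garatti, 2008; Schildbach et al., 2013). Their parameter is the number of directions that a constraint involves, which here is as large as $m-1$.

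The closest distribution-free results avoid the feedback between classes. Sadinle et al. (2019) calibrate each class separately and return sets of labels. Wang et al. (2024) use a cascade whose thresholds are set in a fixed order of priority, in the spirit of the sequential tolerance regions of Tukey (1947). To our knowledge, no exact law was known for the mutually dependent intercepts in Eq. (1).

## 3. Least-intercept method

Choose a nonempty proper subset $S\subset G$ of constrained classes. The remaining intercepts are pinned, so we work in

$$\mathcal B=\{b\in\mathbb R^m:\ b_q=0\text{ for }q\notin S\}.$$

The main case is $S=\{1,\dots,m-1\}$. There pinning loses nothing, because Eq. (1) depends only on differences of intercepts.

For targets $u\in(0,1]^S$, the population problem is

$$b\in\mathcal B,\qquad a_p(b)\ge u_p,\quad p\in S.\tag{2}$$

Let $x_{p1},\dots,x_{pn_p}$ be drawn from $P_p$, with all objects of all classes independent. For fixed counts $1\le k_p\le n_p$, the sample problem is

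$$b\in\mathcal B,\qquad \#\{i:\ x_{pi}\in R_p(b)\}\ge k_p,\quad p\in S.\tag{3}$$

To treat both problems together, write

$$b\preceq_p b'\quad\text{if}\quad b'_p-b'_q\ge b_p-b_q\ \text{ for all }q.$$

This implies $R_p(b)\subseteq R_p(b')$. A *requirement for class $p\in S$* is a closed set $C\subseteq\mathcal B$ such that:

- if $b\in C$, $b'\in\mathcal B$ and $b\preceq_p b'$, then $b'\in C$;
- the coordinate $b_p$ is bounded below on $C$.

Each constraint in Eq. (2) defines a requirement. For the lower bound, take $q\notin S$ and note that $a_p(b)\le P_p(s_{pq}\ge-b_p)$, which tends to zero as $b_p\to-\infty$. Eq. (3) is Eq. (2) for the empirical distributions, so its constraints are requirements too.

**Property 3.1.** *Take one requirement for each $p\in S$. If their intersection is nonempty, it has a componentwise least element $\underline b$. Every $b$ in the intersection satisfies $b\preceq_q\underline b$ for all $q\notin S$.*

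*Proof.* Let $b,b'$ satisfy a requirement for class $p$, with $b_p\le b'_p$, and let $b\wedge b'$ be their componentwise minimum. Then $b\preceq_p b\wedge b'$. So every requirement is closed under $\wedge$, and so is the intersection.

The intersection is closed and bounded below, so $\sum_pb_p$ attains its minimum on it, say at $\underline b$. For any $b$ in the intersection, minimality forces $\underline b\wedge b=\underline b$. The last claim follows from $\underline b\le b$ and $\underline b_q=b_q=0$. □

We write $b^*(u)$ and $\hat b$ for the least solutions of Eqs. (2) and (3), with the value $\varnothing$ when there is no solution. The method **LI** returns $\hat b$.

By Property 3.1, $b^*(u)$ maximizes the accuracy of every unconstrained class subject to Eq. (2). It therefore solves the $\varepsilon$-constraint problem. Least solutions of this kind are familiar from fixed-point theory and auctions (Tarski, 1955; Demange et al., 1986). Our subject is their sampling distribution.

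The key step concerns what one class sees when all the others respond minimally to its intercept. No other intercept rises faster than its own. Its regions therefore form a nested one-parameter family, and that family does not depend on its own data.

**Lemma 3.2.** *Fix $p\in S$ and requirements $C_q$ for $q\in S\setminus\{p\}$. Let*

$$F_t=\{b\in\mathcal B:\ b_p=t,\ b\in C_q\text{ for all }q\in S\setminus\{p\}\}.$$

*Either every $F_t$ is empty, or every $F_t$ has a least element $\beta(t)$. In the second case:*

*(1) $\beta$ is continuous and nondecreasing, and $\beta(t)\preceq_p\beta(t')$ for $t\le t'$.*

*(2) For any requirement $C$ for class $p$, the set $\{t:\beta(t)\in C\}$ is either empty or a half-line $[T,\infty)$. If it is empty, the system formed by $C$ and the $C_q$ has no solution. Otherwise its least solution is $\beta(T)$.*

The proof is in Appendix A. We can now state the main result.

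**Theorem 3.3.** *Let $U_p\sim\mathrm{Beta}(k_p,n_p-k_p+1)$, $p\in S$, be independent. For all distributions $P_p$ and all fixed real scores,*

$$\hat b\ \overset{d}{=}\ b^*(U),$$

*including the probability of the value $\varnothing$. If the scores are atomless, then for every Borel set $E$,*

$$\Pr\big[\hat b\ne\varnothing,\ (a_p(\hat b))_{p\in S}\in E\big]=\Pr\big[b^*(U)\ne\varnothing,\ U\in E\big].\tag{4}$$

*Proof.* Take $U$ independent of the samples. Since $U_p$ has the law of the $k_p$-th smallest of $n_p$ independent uniform variables,

$$\Pr[U_p\le v]=\Pr[\mathrm{Bin}(n_p,v)\ge k_p],\qquad 0\le v\le1.\tag{5}$$

For $J\subseteq S$, consider the system that imposes $a_q(b)\ge U_q$ for $q\in J$ and the sample constraint of Eq. (3) for $q\in S\setminus J$. Let $Z_J$ be its least solution, or $\varnothing$. It is measurable. Indeed, the event that $Z_J$ exists and $Z_J\le c$ is the projection along $b$ of a closed set of sample scores, targets and intercepts.

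We have $Z_\emptyset=\hat b$ and $Z_S=b^*(U)$. It therefore suffices to show that $Z_J$ and $Z_{J\cup\{p\}}$ have the same law for $p\in S\setminus J$.

Condition on the samples and the variables $U_q$ of all classes other than $p$. This fixes their requirements, which are the same in both systems. If the sets $F_t$ of Lemma 3.2 are empty, both solutions equal $\varnothing$.

Otherwise the path $\beta$ is fixed by the conditioning. By Lemma 3.2(2),

$$Z_J=\beta(T),\qquad Z_{J\cup\{p\}}=\beta(T'),$$

for some $T,T'\in\mathbb R\cup\{\infty\}$, with the convention $\beta(\infty)=\varnothing$.

Fix $t\in\mathbb R$. We have $T\le t$ exactly when at least $k_p$ objects of class $p$ lie in the fixed region $R_p(\beta(t))$. These objects are independent of what we conditioned on, so

$$\Pr[T\le t]=\Pr[\mathrm{Bin}(n_p,a_p(\beta(t)))\ge k_p].$$

We have $T'\le t$ exactly when $U_p\le a_p(\beta(t))$. By Eq. (5), this has the same probability. Thus $T$ and $T'$ have the same conditional law, which proves the first claim.

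Now let the scores be atomless, and suppose that $a_p(b^*(u))>u_p$ for some $p\in S$. By continuity we could lower the $p$-th intercept slightly and keep this constraint. Doing so preserves all the other constraints, which contradicts minimality. Hence $a_p(b^*(u))=u_p$ for all $p\in S$, and Eq. (4) follows. □

Each constrained class thus behaves as if it had a single threshold, although its region has up to $m-1$ moving faces.

*Infinite scores.* Finiteness of the scores was used only to bound $b_p$ from below. If scores may be infinite, as for **PM**, fix a finite $B$ and add the constraints $b_p\ge-B$ to Eqs. (2) and (3). These systems again consist of requirements. In the proof, the events $T\le t$ and $T'\le t$ both become impossible for $t<-B$, and they are unchanged otherwise. So $\hat b\overset d=b^*(U)$ and Corollary 3.4 below remain valid for these restricted problems.

*Ideal scores.* Let $S=\{1,\dots,m-1\}$, and suppose that $\sigma_p$ is the logarithm of a positive density of $P_p$, with atomless differences. The arg-max rule with intercepts $b$ then maximizes $\sum_pe^{b_p}a_p$ over all classifiers. Hence $b^*(u)$ solves the Neyman–Pearson problem over all classifiers, and **LI** is distributed as that optimal classifier at the random levels $U$.

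We now derive guarantees for prescribed error levels.

**Corollary 3.4.** *Fix $\alpha_p,\delta_p\in(0,1)$ with $(1-\alpha_p)^{n_p}\le\delta_p$ for $p\in S$. Let $k_p$ be the smallest $k$ such that $\Pr[\mathrm{Bin}(n_p,1-\alpha_p)\ge k]\le\delta_p$.*

*(1) For each $p\in S$, the probability that **LI** returns intercepts with $a_p(\hat b)<1-\alpha_p$ is at most $\delta_p$. The probability that this happens for some $p\in S$ is at most $1-\prod_p(1-\delta_p)$.*

*(2) Let $0<\gamma<1$ and $n_p\ge8\ln(1/\delta_p)/(\alpha_p\gamma^2)$. Suppose that some $b\in\mathcal B$ satisfies $a_p(b)\ge1-(1-\gamma)\alpha_p$ for all $p\in S$. Then, with probability at least $1-\sum_p\delta_p$, $\hat b$ exists and $a_q(\hat b)\ge a_q(b)$ for every such $b$ and every $q\notin S$.*

*Proof.* Whenever $b^*(U)$ exists, it satisfies $a_p(b^*(U))\ge U_p$. By Eq. (5), $\Pr[U_p<1-\alpha_p]\le\delta_p$. Theorem 3.3 and the independence of the $U_p$ give (1).

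For (2), put $\mu=n_p\alpha_p$. The Chernoff bound gives

$$\Pr[\mathrm{Bin}(n_p,\alpha_p)\le(1-\gamma/2)\mu]\le e^{-\gamma^2\mu/8}\le\delta_p.$$

By the choice of $k_p$, it follows that $n_p-k_p+1>(1-\gamma/2)\mu$. A binomial variable $Y$ satisfies $\Pr[Y\ge y]\le\exp(-(y-\mathbb EY)^2/(2y))$ for $y\ge\mathbb EY$. Together with Eq. (5), this gives

$$\Pr[U_p>1-(1-\gamma)\alpha_p]=\Pr[\mathrm{Bin}(n_p,(1-\gamma)\alpha_p)\ge n_p-k_p+1]\le e^{-\gamma^2\mu/8}\le\delta_p.$$

If none of these events occurs, every $b$ as in the statement is feasible for the targets $U$. Property 3.1 and Theorem 3.3 complete the proof. □

The counts in Corollary 3.4 are those of the two-class rule of Tong et al. (2018). The number of classes enters only if we ask for simultaneous confidence, and then only logarithmically.

For the rest of this section, let $S=\{1,\dots,m-1\}$. Give class $m$ a sample, a count $k_m$ and an independent variable $U_m$ as well. We say that *the counts can be met* if some $b$ satisfies the sample constraints of all $m$ classes.

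**Corollary 3.5.** *For all distributions and all fixed real scores:*

*(1) The pair $(\hat b,\mathbf 1[\text{the counts can be met}])$ has the same law as $(b^*(U_1,\dots,U_{m-1}),\mathbf 1[U\in\mathcal A])$. When $U\in\mathcal A$, this population solution has accuracy at least $U_p$ in all $m$ classes.*

*(2) Draw $x_p\sim P_p$ independently. Then $V$ is the probability that the complete digraph on $G$ with arc lengths $s_{pq}(x_p)$ has no negative cycle.*

*(3) Let $\hat V$ be the hypervolume of the attainable set of the empirical distributions, and let $n=\min_pn_p$. Then*

$$\mathbb E\hat V=V,\qquad \Pr[|\hat V-V|\ge\varepsilon]\le2e^{-2n\varepsilon^2}.$$

*Proof.* By Property 3.1, the counts can be met exactly when $\hat b$ exists and satisfies the constraint of class $m$. In the same way, $U\in\mathcal A$ exactly when $b^*(U_1,\dots,U_{m-1})$ exists and its $m$-th accuracy is at least $U_m$. The sample of class $m$ is independent of $\hat b$. Eq. (5) and Theorem 3.3 therefore give (1).

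Take $n_p=k_p=1$ for all $p$. Then $U$ is uniform on the cube, so by (1) the counts can be met with probability $V$. They can be met exactly when the difference constraints $b_q-b_p\le s_{pq}(x_p)$ are solvable, that is, when there is no negative cycle. This proves (2).

Apply (2) to the empirical distributions. It shows that $\hat V$ is the fraction of the $\prod_pn_p$ choices of one object per class that have no negative cycle. Hence $\mathbb E\hat V=V$.

Moreover, $\hat V$ is an average, over reorderings of the samples, of means of $n$ independent indicators with expectation $V$. Jensen's inequality transfers their bound on the moment generating function to $\hat V$, as in Hoeffding (1963, Section 5). This gives the tail bound. □

For all-together scores, part (2) says that $V$ is the probability that the true assignment of the $m$ objects to the $m$ classes has the largest total score. Versions of this forced-choice identity are known (Scurfield, 1998; He and Frey, 2008), and Feng et al. (2026) study the volume for optimal allocation rules. Here it appears as the one-object case of the general law. It also allows $V$ to be estimated by shortest-path computations, without generating any Pareto-optimal solution.

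**Corollary 3.6.** *Let $0<\varepsilon,\delta<1$ and $\eta=\varepsilon/3$, and take $n\ge9\ln(5m/\delta)/(2\varepsilon^2)$ objects per class. Find the largest integer $1\le j\le1/\eta$ for which the common counts $k_p=\lceil j\eta n\rceil$ can be met. Return the corresponding $\hat b$, or any intercepts if there is no such $j$. With probability at least $1-\delta$, the returned intercepts have accuracy at least $v^*-\varepsilon$ in every class.*

*Proof.* At level $j$, Eq. (5) and Hoeffding's inequality bound each of $\Pr[U_p\le(j-1)\eta]$ and $\Pr[U_p>(j+1)\eta]$ by $e^{-2n\eta^2}\le\delta/(5m)$.

Let $j_0$ be the integer with $(j_0+1)\eta<v^*\le(j_0+2)\eta$. If $j_0\le0$, then $v^*<\varepsilon$ and there is nothing to prove. Otherwise, by Corollary 3.5(1), each of the following five events has probability at most $\delta/5$. Levels above $1/\eta$ are ignored.

- Level $j_0$ cannot be met.
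- Level $j_0+3$ can be met.
- Level $j$ can be met, but its solution has some accuracy at most $(j-1)\eta$. This is one event for each $j\in\{j_0,j_0+1,j_0+2\}$.

If none occurs, the selected level is one of these three. All returned accuracies then exceed $(j_0-1)\eta\ge v^*-\varepsilon$. □

## 4. Computational and sample costs

This section is theoretical, and we report no experiments. Suppose that the calibration scores are integers of absolute value at most $W\ge1$, and let $N$ be the total number of objects. We compute $\hat b$ by the usual ascending iteration for least fixed points.

- Step 1: Set $b_p=-W$ for $p\in S$, and $b_q=0$ for $q\notin S$.
- Step 2: For each $p\in S$, compute $y_i=\max_{q\ne p}(b_q-s_{pq}(x_{pi}))$. If the $k_p$-th smallest $y_i$ exceeds $b_p$, raise $b_p$ to that value.
- Step 3: If some $b_p$ exceeds $(m-1)W$, return $\varnothing$. If Step 2 changed nothing, return $b$. Otherwise repeat Step 2.

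**Proposition 4.1.** *This procedure returns $\hat b$ in $O(Nm^3W)$ arithmetic operations.*

*Proof.* Suppose that Eq. (3) has a solution. Sort its distinct coordinates, and shrink every gap between consecutive values to at most $W$, keeping the value $0$ fixed. Each satisfied inequality $b_p-b_q\ge c$ with $|c|\le W$ remains satisfied. Hence $\hat b_p\le(m-1)W$. Comparison with a pinned class gives $\hat b_p\ge-W$.

An object $x_{pi}$ lies in $R_p(b)$ exactly when $b_p\ge y_i$, and $y_i$ is nondecreasing in $b$. So if $\hat b$ exists, the iterates stay below it. A pass without changes means that $b$ is feasible, and then $b=\hat b$.

Every other pass raises a coordinate by at least one. There are thus $O(m^2W)$ passes, each of cost $O(Nm)$. □

Real scores bounded by $W$ can be rounded down to multiples of a step $h\le W$. This only shrinks the regions, and it leaves them unchanged for intercepts on the grid of step $h$. Theorem 3.3 applies to the rounded scores, since it assumes neither continuity nor antisymmetry. The error guarantee of Corollary 3.4(1) is therefore preserved exactly, at a cost of $O(Nm^3W/h)$ operations.

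The dependence on $W$ has a precise explanation. The *max-atom problem* asks, after a change of sign, whether finitely many inequalities $z\ge\min(x,y)+c$ have a real solution, where the integers $c$ are given in binary. It is polynomial-time equivalent to deciding mean payoff games, and it lies in $\mathrm{NP}\cap\mathrm{coNP}$ (Möhring et al., 2004; Bezem et al., 2008; Akian et al., 2012).

**Proposition 4.2.** *(1) For integer scores given in binary, deciding whether the counts can be met is polynomial-time equivalent to the max-atom problem. This already holds for all-together scores.*

*(2) If the regions are instead $\{x: f_{pq}(x)+t_{pq}\ge0\text{ for all }q\ne p\}$, with free thresholds $t_{pq}=-t_{qp}\in(-1,1)$, the same question is NP-hard.*

The proof is in Appendix B. By contrast with part (1), minimizing the total misclassification cost over class weights is NP-hard (Bourke et al., 2008).

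The two families also differ statistically.

**Theorem 4.3.** *Let $m$ be a multiple of $6$ and $0<\varepsilon\le1/8$. Consider a possibly randomized method that sees $n$ objects per class. It must succeed with probability at least $5/6$ for all distributions and all atomless scores.*

*(1) If it must return intercepts whose worst-class accuracy is at least $v^*-\varepsilon$, then $n\ge\ln(m/2)/(128\varepsilon^2)$. This already holds for all-together scores.*

*(2) Suppose it may return any classifier, but must come within $\varepsilon$ of the best worst-class accuracy attainable with free thresholds $t_{pq}\in(-1,1)$. Then $n\ge m/(4608\varepsilon^2)$. This holds whether those thresholds are evaluated by Max Wins or by requiring an undefeated class.*

The proof is in Appendix C. Part (1) shows that Corollary 3.6 is optimal up to a constant factor at fixed confidence. Part (2) shows that no analogous guarantee holds for the full family of shifts of arbitrary pairwise scores.

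## 5. Conclusions

We have determined the exact sampling distribution of the least intercepts that meet class-wise requirements. For fixed scores and counts, calibrating on a sample is equivalent in law to solving the population problem with independent Beta targets. This yields distribution-free Neyman–Pearson control and an unbiased hypervolume. It also yields an optimal logarithmic sample size per class for the worst-class accuracy.

For multi-objective SVMs, the results single out the solutions of **PM** whose margin weights depend only on the true class. With a floor on the intercepts, these can be calibrated directly, with a guarantee for each constrained class.

The results have limits. The law concerns one vector of counts, and selecting among several requires a union bound, as in Corollary 3.6. It controls class-wise accuracies, and not individual entries of the confusion matrix. For Max Wins it gives lower bounds on accuracy, but it does not describe the objects on which every class loses a vote.

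## Appendix A. Proof of Lemma 3.2

Consider two moves in $\mathcal B$: lowering $b_p$, and adding the same $h\ge0$ to all coordinates in $S$. For $q\in S\setminus\{p\}$, neither move decreases any difference $b_q-b_r$. Both therefore preserve $C_q$. Consequently, if one $F_t$ is nonempty, all of them are.

In that case each $F_t$ is closed, bounded below and closed under $\wedge$. The argument of Property 3.1 gives it a least element $\beta(t)$.

Let $t'=t+h$ with $h\ge0$. Lowering the $p$-th coordinate of $\beta(t')$ to $t$ gives a point of $F_t$, so $\beta(t)\le\beta(t')$. Adding $h$ to the coordinates of $\beta(t)$ in $S$ gives a point of $F_{t'}$, so $\beta_q(t')\le\beta_q(t)+h$ for all $q$. Hence

$$0\le\beta_q(t')-\beta_q(t)\le h=\beta_p(t')-\beta_p(t),\qquad q\in G.$$

This proves (1).

Let $C$ be a requirement for class $p$. By (1), the set $\{t:\beta(t)\in C\}$ is closed and closed upwards. It is bounded below because $\beta_p(t)=t$. So it is empty or equal to some $[T,\infty)$.

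Let $b$ solve the whole system, and put $t=b_p$. Then $b\in F_t$, so $\beta(t)\le b$, with equality in coordinate $p$. This gives $b\preceq_p\beta(t)$, and hence $\beta(t)\in C$. Thus the set above is nonempty, $t\ge T$, and $b\ge\beta(t)\ge\beta(T)$. Conversely, $\beta(T)$ solves the system whenever $T$ exists. This proves (2). □

## Appendix B. Proof of Proposition 4.2

(1) The counts can be met exactly when there are $b$ and $y_{pi}$ such that $y_{pi}\ge b_q-s_{pq}(x_{pi})$ for all $q\ne p$, and $b_p$ is at least the $k_p$-th smallest $y_{pi}$. A sorting network expresses this order statistic through $O(n_p^2)$ minima and maxima.

Introduce one variable for the output of each gate, and require it to be at least the value of that gate. A minimum gives one atom. A maximum gives two atoms of the form $z\ge\min(x,x)$. Since all gates are monotone, the resulting system of atoms is solvable exactly when the counts can be met.

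Conversely, take a system of atoms whose constants are bounded in absolute value by $W\ge1$. Create one class for each variable and one for each atom, with all counts equal to one.

- The class of an atom $A:\ z\ge\min(x,y)+c$ has two objects. They demand $b_A\ge b_x+c$ and $b_A\ge b_y+c$, respectively.
- The class of a variable $z$ has one object. It demands $b_z\ge b_A$ for every atom $A$ with left-hand side $z$.

For an object of class $p$, set $\sigma_p=0$. Set $\sigma_q=c$ if it demands $b_p\ge b_q+c$, and $\sigma_q=-mW$ otherwise.

Intercepts that meet the counts solve the atoms. In the other direction, extend a solution of the atoms by $b_A=\min(b_x,b_y)+c$, and shrink its gaps as in Proposition 4.1. The result has range at most $(m-1)W$. It therefore also satisfies the comparisons with score $-mW$, and it meets the counts.

(2) Take a formula in conjunctive normal form in which no clause repeats a variable. Create one class for each variable and one for each clause, with all counts equal to one.

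An object of class $p$ *claims* a set $Q$ of classes if $f_{pq}=-1/2$ for $q\in Q$ and $f_{pq}=1$ for the other $q\neq p$. It lies in its region exactly when $t_{pq}\ge1/2$ for all $q\in Q$. A variable has one object for each of its two literals, which claims the clauses containing that literal. A clause has one object for each of its variables, which claims that variable.

Given a satisfying assignment, set $t_{vc}=1/2$ if clause $c$ contains the false literal of variable $v$, and $t_{vc}=-1/2$ if it contains the true one. This meets the counts.

Conversely, suppose the counts are met. Choose a successful object of each variable and declare its literal false. Each clause $c$ has a variable $v$ with $t_{cv}\ge1/2$. The chosen object of $v$ then cannot claim $c$, so the literal of $v$ in $c$ is true. □

## Appendix C. Proof of Theorem 4.3

The Kullback–Leibler divergence between the Bernoulli laws with parameters $1/2\pm2\varepsilon$ is

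$$4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2.$$

We use two standard facts about a pair of laws at divergence $K$ (Tsybakov, 2009, Chapter 2). Every test between them has average error at least $e^{-K}/4$. Their total variation distance is at most $\sqrt{K/2}$.

(1) Draw independent uniform signs $\xi_1,\dots,\xi_{m/2}$. Classes $2i-1$ and $2i$ have the same distribution. An object is $(i,z)$, where $z$ is uniform on $[-1,0]$ with probability $1/2+2\varepsilon\xi_i$, and uniform on $[0,1]$ otherwise. Its scores are $\sigma_{2i-1}=z$, $\sigma_{2i}=0$, and $\sigma_q=-3+z/2$ for the other classes.

Setting $b_{2i}=0$, and $b_{2i-1}$ to minus the median of $z$, gives accuracy $1/2$ in all classes. So $v^*\ge1/2$.

Suppose that $b$ has all accuracies at least $1/2-\varepsilon$, and put $c_i=b_{2i}-b_{2i-1}$. Both $\Pr[z\ge c_i]$ and $\Pr[z\le c_i]$ are then at least $1/2-\varepsilon$. This forces $c_i<0$ when $\xi_i=1$, and $c_i>0$ when $\xi_i=-1$. A successful method therefore identifies all the signs.

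Each sign affects its own $2n$ objects, and the signs are independent given the data. Hence

$$\frac56\le\Big(1-\tfrac14e^{-128n\varepsilon^2}\Big)^{m/2}.$$

It follows that $me^{-128n\varepsilon^2}\le8\ln(6/5)<2$, which proves (1).

(2) Write $m=3g$, and index the classes by $\{0,1,2\}\times\mathbb Z_g$. The $g^2$ triangles $\{(0,i),(1,j),(2,i+j)\}$ are edge-disjoint, and each class lies in $g$ of them. Give each triangle an independent uniform cyclic orientation.

To draw an object of class $p$, choose one of its triangles uniformly. Let $e$ be the edge of that triangle leaving $p$ with probability $1/2+2\varepsilon$, and the edge entering $p$ otherwise. The object is $(e,z)$, where $e$ is recorded without its orientation and $z$ is uniform on $[-1/2,1/2]$.

Set $f_{qr}=2+z$ if $q\in e$ and $r\notin e$. For pairs $q<r$ with both classes in $e$ or both outside it, set $f_{qr}=z$. Extend by antisymmetry.

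Take $t_{qr}=3/4$ on each oriented edge $q\to r$, and $t_{qr}=0$ on pairs that are not edges. The tail of $e$ then wins all its votes. So free thresholds attain accuracy $1/2+2\varepsilon$ in every class.

For the returned classifier, let $D_e$ be the probability that it assigns $(e,z)$ to the tail of $e$, minus the probability that it assigns it to the head. Let $D\in[-1,1]$ be the average of $D_e$ over the $3g^2$ edges. The mean of the class accuracies is at most $1/2+2\varepsilon D$. Success therefore implies $D\ge1/2$, and

$$\mathbb ED\ge\frac56\cdot\frac12-\frac16=\frac14.$$

Now fix an edge $e$, and condition on the orientations of all the other triangles. The two possible laws of the sample differ in three classes, and their divergence is at most $3n\cdot64\varepsilon^2/g$. The expectation of $D_e$ is at most their total variation distance, so

$$\mathbb ED_e\le\sqrt{96n\varepsilon^2/g}.$$

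Averaging over the edges and comparing the two bounds gives $n\ge g/(1536\varepsilon^2)=m/(4608\varepsilon^2)$. □
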